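# A short proof of the mathematical programming characterization of Nash equilibria of some constrained stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Hemachandra characterized the stationary Nash equilibria of two classes of finite constrained stochastic games as the global minima, of value zero, of explicit mathematical programs. The classes are single controller games, with average or discounted costs, and $N$-player games with independent state processes. We derive their three theorems from one short argument, which calls on neither the duality theorem of linear programming nor the theory of constrained Markov decision processes. An induction on the number of constraints produces the multipliers. A single inequality then bounds the objective and rules out all profitable deviations, including history dependent ones. The only quoted result is the limit theorem for finite Markov chains. An example shows that, for independent state processes, the ergodicity assumption must be understood to include aperiodicity.

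## 1 Introduction

Mangasarian and Stone [1] described the equilibria of a bimatrix game as the optimal points of a quadratic program. Filar, Schultz, Thuijsman and Vrieze [2] found nonlinear programs that play the same role for stochastic games. Singh and Hemachandra [3] did so for two classes of games with constraints. The first is a nonzero sum version of the single controller games of [4]. The second consists of the games with independent state processes of [5].

The proofs in [3] go through best response linear programs and import three results:

- stationary strategies suffice in a constrained Markov decision process, and their occupation measures fill a known polytope [6];
- the occupation measure of a best response solves a linear program, as in Proposition 3.1(ii) of [7] and of [5];
- the strong duality theorem, which is usually derived from Farkas' lemma by a further argument (see [8, Section 3]).

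The later work that we know of takes a similar route. For example, Yaji and Bhatnagar [9] treat general constrained stochastic games through linear best response problems and the complementary slackness theorem.

In this paper we prove Theorems 1, 2 and 3 of [3] without these imports. The simplifications are as follows.

1. The multipliers come from a one-paragraph induction carried out at the equilibrium itself (Lemma 2). It gives an identity between affine functions. The linear part of the identity is the multiplier constraint of the program, and its constant part says that the objective vanishes. No separation theorem, closedness of cones or passage from Farkas' lemma to duality is needed.
2. History dependent strategies are never converted to stationary ones. They satisfy the balance equations in the limit, by a telescoping sum (Lemma 1). So the inequality that makes the objective nonnegative applies to them directly.
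3. The argument is made once (Lemma 3). It covers every player, both cost criteria and both classes of games, and each theorem follows by substituting the data.

One hypothesis needs interpretation. In [3] each chain is assumed to have one ergodic class. For single controller games we allow this class to be periodic. For independent state processes we take "ergodic" to mean recurrent and aperiodic, because Theorem 3 of [3] is false otherwise (Section 3.3).

The programs, and their form as sums of duality gaps, are due to [3]. Our tools also have precedents. Lemma 2 is a form of the classical affine Farkas lemma. Its proof adapts the induction used for the homogeneous lemma by Bartl [10], which has a forerunner in Gale [11]. The step along a segment resembles Loomis's proof of the minimax theorem (see [8, Section 5]). The telescoping sum and the use of a dual inequality to bound the cost of any strategy are standard for Markov decision processes [6], [12]. Our contribution is the short, complete proof obtained by combining them.

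Section 2 treats the single controller game and contains the three lemmas. Section 3 treats independent state processes. Appendix A shows that the theorem implies Farkas' lemma, so every proof must contain or quote something of the strength of Lemma 2.

## 2 Single controller constrained stochastic game

The game has two players and the following data:

(i) a finite state space $S$ with an initial distribution $\gamma$;

(ii) finite nonempty action sets $A^i(s)$, with $\mathcal K^i=\{(s,a^i):s\in S,\ a^i\in A^i(s)\}$ for $i=1,2$;

(iii) transition probabilities $p(s'|s,a^2)$, which do not involve the action of player 1;

(iv) immediate costs $c^1$, $c^2$ and $d^{2,l}$, $1\le l\le n_2$, which are functions of $(s,a^1,a^2)$;

(v) subscription costs $d^{1,k}_{sub}(s,a^1)$, $1\le k\le n_1$;

(vi) bounds $\xi^1\in\mathbb R^{n_1}$ and $\xi^2\in\mathbb R^{n_2}$.

At time $t=0,1,\dots$ the state is $X_t$, and the players draw their actions $\mathbb A^1_t,\mathbb A^2_t$ independently given the history. Stationary strategies $f$ and $g$ draw them from $f(X_t,\cdot)$ and $g(X_t,\cdot)$.

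**The expected costs.** Fix $\beta\in[0,1]$. For a sequence $(\alpha_t)$ of numbers or vectors put
$$\langle\alpha_t\rangle_T=\frac{\sum_{t<T}\beta^t\alpha_t}{\sum_{t<T}\beta^t}.$$
The expected cost attached to an immediate cost $e$ is
$$\limsup_{T\to\infty}\ \big\langle\mathbb E\,e(X_t,\mathbb A^1_t,\mathbb A^2_t)\big\rangle_T .$$
For $\beta=1$ this is the average cost. For $\beta<1$ it is the discounted cost, normalized by the factor $1-\beta$ as in [3]. Player $i$ minimizes the expected cost attached to $c^i$.

**The constraints.** Player 1 chooses among stationary strategies $f$, subject to
$$\sum_{(s,a^1)\in\mathcal K^1}d^{1,k}_{sub}(s,a^1)f(s,a^1)\le\xi^1_k,\qquad 1\le k\le n_1. \tag{1}$$
Player 2 chooses among all history dependent strategies. For each $l$, the expected cost attached to $d^{2,l}$ must be at most $\xi^2_l$.

Given the opponent's strategy, a strategy is *feasible* if it meets its owner's constraints. A feasible strategy of least cost is a *best response*. A stationary pair is a *Nash equilibrium* if each of its members is a best response to the other.

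**Assumption.**

(A1) If $\beta=1$, the state process has a single recurrent class under every stationary $g$.

We use the limit theorem for finite Markov chains in the following form [12, Appendix A]. *A finite chain with a single recurrent class has exactly one invariant distribution. From any initial distribution, the law at time $t$ converges to it in the Cesàro sense. If the class is aperiodic, the convergence holds in the ordinary sense.*

**Notation.** Let $\boldsymbol C^i$ and $\boldsymbol D^{2,l}$ be the block diagonal $\mathcal K^1\times\mathcal K^2$ matrices whose entries at $((s,a^1),(s,a^2))$ are $c^i(s,a^1,a^2)$ and $d^{2,l}(s,a^1,a^2)$. The all-ones vector is $\mathbf 1$. For $x\in\mathbb R^{\mathcal K^2}$ put
$$(Mx)(s')=\sum_{a\in A^2(s')}x(s',a),\qquad (Px)(s')=\sum_{(s,a)\in\mathcal K^2}p(s'|s,a)\,x(s,a).$$

### 2.1 Occupation measure

Let
$$Q=\{x\ge0:\ (M-\beta P)x=(1-\beta)\gamma,\ \ \mathbf 1^\top x=1\}.$$
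For $\beta<1$ the last equation follows by summing the others. A stationary $g$ is *derived from* $x\in Q$ if $g(s,a)=x(s,a)/(Mx)(s)$ whenever $(Mx)(s)>0$. At the remaining states $g$ is arbitrary.

Given any strategies, let $q_t$ be the law of $(X_t,\mathbb A^2_t)$, and let $y_T=\langle q_t\rangle_T$. These are probability vectors.

**Lemma 1.**

*(a) For all strategies, $(M-\beta P)y_T\to(1-\beta)\gamma$.*

*(b) If player 2 uses a stationary $g$, then $y_T$ tends to a point $x^g\in Q$ that does not depend on the strategy of player 1. If $g$ is derived from $x\in Q$, then $x^g=x$.*

*Proof.* (a) Since $Mq_0=\gamma$ and $Pq_t=Mq_{t+1}$, the sum telescopes:
$$(M-\beta P)y_T=\frac{\gamma-\beta^TMq_T}{\sum_{t<T}\beta^t}\longrightarrow(1-\beta)\gamma .$$

(b) Put $(P_g\pi)(s')=\sum_{s,a}p(s'|s,a)g(s,a)\pi(s)$, so that $X_t$ has law $P_g^t\gamma$. The equation
$$\pi-\beta P_g\pi=(1-\beta)\gamma \tag{2}$$
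has exactly one solution $\pi^g$ among probability vectors, and $\langle P_g^t\gamma\rangle_T\to\pi^g$. For $\beta<1$ this is the geometric series for $(I-\beta P_g)^{-1}$, and for $\beta=1$ it is the limit theorem. Hence $y_T(s,a)\to x^g(s,a):=\pi^g(s)g(s,a)$, and $x^g\in Q$ by (a).

If $g$ is derived from $x\in Q$, then $x(s,a)=(Mx)(s)g(s,a)$ for all $(s,a)$. So the probability vector $Mx$ solves (2), and $x=x^g$. ∎

### 2.2 Mathematical programming formulation

#### Multipliers

**Lemma 2.** *Let $h,h_1,\dots,h_m$ be affine functions on an affine subspace $E$ of $\mathbb R^n$. Suppose that $x$ minimizes $h$ on $E$ subject to $h_1\ge0,\dots,h_m\ge0$, and that $h(x)=0$. Then $h=\sum_j\lambda_jh_j$ on $E$ for some $\lambda_1,\dots,\lambda_m\ge0$.*

*Proof.* We use induction on $m$, for all $E$ at once. The case $m=0$ holds because an affine function with a minimum is constant. Let $m\ge1$. If $x$ remains a minimizer without the last constraint, apply the induction hypothesis and take $\lambda_m=0$. Otherwise some $y\in E$ has $h(y)<0$ and $h_j(y)\ge0$ for all $j<m$. Every point of the segment $(x,y]$ shares these properties, and so violates the last constraint. Hence $h_m(y)<0$ and $h_m(x)=0$. Now apply the induction hypothesis on the hyperplane $\{h_m=0\}$ of $E$, where $x$ is a minimizer under the first $m-1$ constraints. It gives $\lambda_1,\dots,\lambda_{m-1}\ge0$ such that $h-\sum_{j<m}\lambda_jh_j$ vanishes on that hyperplane. Therefore
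$$h-\sum_{j<m}\lambda_jh_j=\lambda_mh_m\quad\text{on }E$$
for some real $\lambda_m$. At $y$ both the left side and $h_m$ are negative, so $\lambda_m>0$. ∎

#### Best responses

Consider one player, with constraint bounds $\xi$, while the other strategies are fixed. Let $B,D$ be matrices and $b,c$ vectors. We say that the player has *data* $(B,b,c,D)$ if each of his strategies $\sigma$ comes with a bounded sequence of vectors $y_T\ge0$ such that the following hold.

(L1) $By_T\to b$. The cost of $\sigma$ is $\limsup c^\top y_T$, and its $k$th constrained cost is $\limsup\,(Dy_T)_k$.

(L2) If $\sigma$ is stationary, $y_T$ has a limit $x^\sigma$. Every $x\ge0$ with $Bx=b$ equals $x^\sigma$ for some stationary $\sigma$.

Call a triple $(x,w,\delta)$ *admissible* if
$$x\ge0,\qquad Bx=b,\qquad Dx\le\xi,\qquad\delta\ge0,\qquad B^\top w\le c+D^\top\delta. \tag{3}$$
Its *gap* is $c^\top x-(w^\top b-\delta^\top\xi)$.

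**Lemma 3.** *The gap of an admissible triple is nonnegative. Under (L1) and (L2), a stationary $\sigma$ is a best response if and only if some triple $(x^\sigma,w,\delta)$ is admissible and has gap zero.*

*Proof.* For an admissible triple, the last inequality of (3) gives
$$w^\top By\le c^\top y+\delta^\top Dy\qquad\text{for all }y\ge0. \tag{4}$$
Taking $y=x$ shows that the gap is nonnegative. Next take $y=y_T$ for any feasible strategy and pass to upper limits. Since $\limsup$ is subadditive and $\delta\ge0$, that strategy costs at least $w^\top b-\delta^\top\xi$. If $x=x^\sigma$ and the gap is zero, then $\sigma$ is feasible and attains this bound, so it is a best response.

Conversely, let $\sigma$ be a best response. By (L1) and (L2), $x^\sigma$ minimizes $c^\top y$ subject to $y\ge0$, $\xi-Dy\ge0$ and $\pm(By-b)\ge0$. Lemma 2 gives vectors $r\ge0$, $\delta\ge0$ and $w$ such that
$$c^\top y-c^\top x^\sigma=r^\top y+\delta^\top(\xi-Dy)+w^\top(By-b)\qquad\text{for all }y.$$
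The linear terms give $c+D^\top\delta-B^\top w=r\ge0$, so $(x^\sigma,w,\delta)$ is admissible. The constant terms say that its gap is zero. ∎

#### The mathematical program

The variables are $\eta=(v,u,z,f,x,\delta^1,\delta^2)$, where $v\in\mathbb R$, $u,z\in\mathbb R^S$, $f\in\mathbb R^{\mathcal K^1}$, $x\in\mathbb R^{\mathcal K^2}$ and $\delta^i\in\mathbb R^{n_i}$. The program minimizes
$$\Phi(\eta)=\Big(f^\top\boldsymbol C^1x-\mathbf 1^\top z+(\delta^1)^\top\xi^1\Big)+\Big(f^\top\boldsymbol C^2x-v-(1-\beta)\gamma^\top u+(\delta^2)^\top\xi^2\Big)$$
subject to the following constraints, for all values of the free indices:

(i) $v+u(s)\le[f^\top\boldsymbol C^2](s,a^2)+\sum_l\delta^2_l\,[f^\top\boldsymbol D^{2,l}](s,a^2)+\beta\sum_{s'}p(s'|s,a^2)u(s')$;

(ii) $z(s)\le[\boldsymbol C^1x](s,a^1)+\sum_k\delta^1_k\,d^{1,k}_{sub}(s,a^1)$;

(iii) $(M-\beta P)x=(1-\beta)\gamma$;

(iv) $\mathbf 1^\top x=1$;

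(v) the inequalities (1);

(vi) $f^\top\boldsymbol D^{2,l}x\le\xi^2_l$;

(vii) $\sum_{a^1}f(s,a^1)=1$;

(viii) $f,\ x,\ \delta^1,\ \delta^2\ge0$.

For $\beta=1$ this is the program [MP1] of [3]. For $\beta<1$ we delete the variable $v$ and the constraint (iv), which gives [MP2].

**Theorem 1** ([3, Theorems 1 and 2]). *Let $\beta\in[0,1]$ and assume (A1).*

*(a) If $(f^*,g^*)$ is a Nash equilibrium, the program has a global minimum $\eta^*$ with components $f^*$ and $x^*=x^{g^*}$, and $\Phi(\eta^*)=0$.*

*(b) If $\eta^*$ is a global minimum with $\Phi(\eta^*)=0$, then $(f^*,g^*)$ is a Nash equilibrium for every $g^*$ derived from $x^*$.*

*Proof.* Suppose that player 1 uses a stationary $f$. Given $X_t$ and $\mathbb A^2_t$, his action has law $f(X_t,\cdot)$, whatever strategy player 2 uses. So the expectations of $c^i$ and $d^{2,l}$ at time $t$ are $f^\top\boldsymbol C^iq_t$ and $f^\top\boldsymbol D^{2,l}q_t$. By Lemma 1, at any stationary pair $(f,g)$ with $x=x^g$, both players satisfy (L1) and (L2) with the data below.

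| | Player 1 | Player 2 |
|---|---|---|
| $y_T$ | his strategy, for every $T$ | $\langle q_t\rangle_T$ |
| $B,\ b$ | the equations (vii) | the equations (iii), and (iv) if $\beta=1$ |
| $c^\top$ | $(\boldsymbol C^1x)^\top$ | $f^\top\boldsymbol C^2$ |
| rows of $D$ | $d^{1,k}_{sub}$ | $f^\top\boldsymbol D^{2,l}$ |
| triple | $(f,z,\delta^1)$ | $(x,(u,v),\delta^2)$, without $v$ if $\beta<1$ |

The constraints (i)–(viii) say exactly that both triples are admissible, and $\Phi$ is the sum of their gaps. At any feasible point, $f$ is a stationary strategy and $x=x^g$ for every $g$ derived from $x$. So $\Phi\ge0$ on the feasible set, with equality exactly when both gaps vanish.

(a) Lemma 3 gives each player an admissible triple with gap zero. Together they form a feasible $\eta^*$ with $\Phi(\eta^*)=0$, which is therefore a global minimum.

(b) Both gaps vanish and $x^*=x^{g^*}$. By Lemma 3, $f^*$ and $g^*$ are best responses to each other. ∎

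*Remark 1.* If an equilibrium exists, part (a) shows that every global minimum has value zero, so (b) applies to all of them. The strong Slater condition of [3] serves there to quote existence from [7] and [5]. It is not needed for Theorem 1 or for Theorem 2 below.

## 3 Constrained stochastic game with independent state processes

There are $N$ players. Player $i$ has the following data:

(i) a finite state space $S^i$ with an initial distribution $\gamma^i$;

(ii) finite nonempty action sets $A^i(s^i)$, with $\mathcal K^i$ the set of his state-action pairs;

(iii) transition probabilities $p^i(\bar s^i|s^i,a^i)$;

(iv) immediate costs $c^i$ and $d^{i,k}$, $1\le k\le n_i$, defined on $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^N$;

(v) bounds $\xi^i\in\mathbb R^{n_i}$.

Initial states, transitions and randomizations are independent across players. A strategy may depend on its owner's states and past actions and on nothing else. In particular, costs are not observed. The $N$ state-action processes are therefore independent.

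**The expected average costs and constraints.** Expected costs are defined as in Section 2, with $\beta=1$. Player $i$ minimizes the average cost attached to $c^i$. For each $k$, the average cost attached to $d^{i,k}$ must be at most $\xi^i_k$. A stationary profile is a Nash equilibrium if each of its members is a best response to the rest among all history dependent strategies.

**Assumption.**

(A1′) Under each of his stationary strategies, the state process of each player has a single recurrent class, and this class is aperiodic.

### 3.1 Average occupation measure

Lemma 1 applies to the chain of each player. Write $M^i,P^i,Q^i,q^i_t,y^i_T$ for the corresponding objects. For $e:\mathcal K\to\mathbb R$ put
$$e[x^1,\dots,x^N]=\sum_{(s,a)\in\mathcal K}e(s,a)\prod_{j=1}^Nx^j(s^j,a^j).$$
This expression is linear in $x^i$. Let $e[x^{-i}]\in\mathbb R^{\mathcal K^i}$ be its vector of coefficients.

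Let each player $j\ne i$ use a stationary $f^j$, and put $x^j=x^{f^j}$. By (A1′) and the limit theorem, $q^j_t\to x^j$. Whatever strategy player $i$ uses, independence shows that the expectation of $e$ at time $t$ is
$$e[q^1_t,\dots,q^N_t]=e[x^{-i}]^\top q^i_t+o(1).$$
Hence the average cost attached to $e$ is
$$\limsup_{T\to\infty}\ e[x^{-i}]^\top y^i_T. \tag{5}$$

### 3.2 Mathematical programming formulation

The program [MP3] of [3] has variables $\zeta=(v^i,u^i,x^i,\delta^i)_{i=1}^N$. It minimizes
$$\psi(\zeta)=\sum_{i=1}^N\Big(c^i[x^1,\dots,x^N]-v^i+(\delta^i)^\top\xi^i\Big)$$
subject to the following constraints, for all values of the free indices:

(i) $v^i+u^i(s^i)\le c^i[x^{-i}](s^i,a^i)+\sum_k\delta^i_k\,d^{i,k}[x^{-i}](s^i,a^i)+\sum_{\bar s^i}p^i(\bar s^i|s^i,a^i)u^i(\bar s^i)$;

(ii) $(M^i-P^i)x^i=0$ and $\mathbf 1^\top x^i=1$;

(iii) $d^{i,k}[x^1,\dots,x^N]\le\xi^i_k$;

(iv) $x^i\ge0$ and $\delta^i\ge0$.

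**Theorem 2** ([3, Theorem 3]). *Assume (A1′).*

*(a) If $(f^{i*})_{i=1}^N$ is a Nash equilibrium, [MP3] has a global minimum $\zeta^*$ with $x^{i*}=x^{f^{i*}}$ for all $i$, and $\psi(\zeta^*)=0$.*

*(b) If $\zeta^*$ is a global minimum with $\psi(\zeta^*)=0$, and each $f^{i*}$ is derived from $x^{i*}$, then $(f^{i*})_{i=1}^N$ is a Nash equilibrium.*

*Proof.* Fix a stationary profile and put $x^j=x^{f^j}$. For player $i$, let $B,b$ be given by the equations (ii), let $c=c^i[x^{-i}]$, and let $D$ have rows $d^{i,k}[x^{-i}]^\top$. Then (L1) and (L2) hold by Lemma 1 and (5). The constraints of [MP3] say that the $N$ triples $(x^i,(u^i,v^i),\delta^i)$ are admissible, and $\psi$ is the sum of their gaps. At any feasible point, $x^i=x^{f^i}$ for every $f^i$ derived from $x^i$. So $\psi\ge0$ on the feasible set, with equality exactly when all gaps vanish.

(a) Lemma 3 gives $N$ admissible triples with gap zero, and these form $\zeta^*$.

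(b) All gaps vanish, so each $f^{i*}$ is a best response by Lemma 3. ∎

*Remark 2.* Aperiodicity was used only to obtain (5), so Theorem 2 holds for periodic chains whenever (5) does. For stationary profiles, (5) is the product formula for the costs that [3, Section 3.1] states without proof. If only that formula is granted, the same proof gives Theorem 2 with deviations ranging over stationary strategies, which is the form treated in the proof in [3].

*Remark 3.* The quadratic programs [QP1]–[QP3] of [3] are the two player instances of these programs with decoupled constraints. Theorems 1 and 2 cover them as they stand.

### 3.3 A numerical example

The following game shows that a single recurrent class is not enough in Theorem 2.

1. There are two players, with $S^1=S^2=\{0,1\}$. Both chains start at $0$ and change state at every step, whatever the actions.
2. Player 2 has one action, and $c^2=0$.
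3. Player 1 has two actions. Action 1 costs $0$ if $s^1=s^2$ and $4$ otherwise. Action 2 always costs $1$.
4. Each player has one constraint, with $d^{i,1}=0$ and $\xi^i_1=1$.

Both chains are irreducible, and all strategies meet the constraints strictly. The two states always agree, so player 1 pays $0$ by always using action 1.

In [MP3], however, $x^2=(\tfrac12,\tfrac12)$, so action 1 is priced at $2$. Take $x^1(0,2)=x^1(1,2)=\tfrac12$ and $v^1=1$, and set all remaining variables to zero. This point is feasible and has $\psi=0$. It is a global minimum, because the nonnegativity of gaps follows from (3) alone. The strategy derived from it always uses action 2 and costs $1$, so it is not a best response. Thus part (b) fails for these periodic chains.

## References

[1] O. L. Mangasarian, H. Stone, Two-person nonzero-sum games and quadratic programming, J. Math. Anal. Appl. 9 (1964) 348–355.

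[2] J. A. Filar, T. A. Schultz, F. Thuijsman, O. J. Vrieze, Nonlinear programming and stationary equilibria in stochastic games, Math. Programming 50 (1991) 227–237.

[3] V. V. Singh, N. Hemachandra, A mathematical programming based characterization of Nash equilibria of some constrained stochastic games, arXiv:1206.1672 (2012).

[4] E. Altman, S. Sarkar, E. Solan, Constrained Markov games with transition probabilities controlled by a single player, in: Proc. SMCTools, Nantes, 2007.

[5] E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi, D. Sadoc Menasche, Constrained cost-coupled stochastic games with independent state processes, Oper. Res. Lett. 36 (2008) 160–164.

[6] E. Altman, Constrained Markov Decision Processes, Chapman & Hall/CRC, 1999.

[7] E. Altman, A. Shwartz, Constrained Markov games: Nash equilibria, Ann. Internat. Soc. Dynam. Games 5 (2000) 213–221.

[8] B. von Stengel, Zero-sum games and linear programming duality, arXiv:2205.11196.

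[9] V. G. Yaji, S. Bhatnagar, Necessary and sufficient conditions for optimality in constrained general sum stochastic games, Systems Control Lett. 85 (2015) 8–15.

[10] D. Bartl, A very short algebraic proof of the Farkas Lemma, Math. Methods Oper. Res. 75 (2012) 101–104.

[11] D. Gale, The Theory of Linear Economic Models, McGraw-Hill, 1960.

[12] M. L. Puterman, Markov Decision Processes, Wiley, 1994.

## Appendix A

**Theorem 1 implies Farkas' lemma**

This appendix is not used in the proofs above. Suppose that $Dy\le0$ implies $c^\top y\ge0$ for $y\in\mathbb R^n$. Consider a game with one state, in which player 2 has one action, zero costs and no constraints. Player 1 chooses $a\in\{0,\pm e_1,\dots,\pm e_n\}$, where the $e_j$ are the unit vectors. His cost is $c^\top a$, his subscription costs are $Da$, and $\xi^1=0$.

A mixed action with mean $y$ is feasible exactly when $Dy\le0$, and it costs $c^\top y$. So $a=0$ gives an equilibrium. Apply Theorem 1(a) with $\beta=1$. At the resulting point $\Phi=-z-v=0$, and constraint (i) gives $v\le0$, so $z\ge0$. Constraint (ii) at $a=\pm e_j$ then gives $\pm(c+D^\top\delta^1)_j\ge0$ for every $j$. Hence $c=-D^\top\delta^1$ with $\delta^1\ge0$, which is Farkas' lemma.
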